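\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Beyond Large Batches: A Short Convergence Proof for Stochastic Soft-Max Policy Gradient with Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy regularization keeps the optimal policy of a reinforcement learning problem inside the probability simplex, but it does not make the soft-max objective coercive. The main obstacle in analyzing the stochastic policy gradient (PG) method is therefore that noise might carry the iterates to a flat region. Ding, Zhang, Lee and Lavaei overcame this obstacle by tracking the exact PG trajectory with large batches, and obtained last-iterate global convergence with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples. In this paper, we give a short proof of their theorem. The key observation is that the squared distance from the logits to a fixed orthant is a supermartingale, up to the squared step-sizes. This bounds the action probabilities from below for every batch size, with no reference to the exact trajectory. A maximal inequality and a scalar recursion complete the proof. The same argument shows that batches of size one and $\mathcal O(\epsilon^{-1})$ samples suffice.
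\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, policy gradient, entropy regularization, supermartingales
\end{IEEEkeywords}

\section{Introduction}
Adding an entropy bonus to the reward is a standard way to stop a reinforcement learning (RL) agent from committing to an action too early \cite{williams,haarnoja}. For the soft-max parameterization, its effect on the exact policy gradient (PG) method is well understood. Mei et al.\ \cite{mei} showed that the regularized objective satisfies a \L{}ojasiewicz inequality whose constant is governed by the smallest action probability. They also showed that this probability stays away from zero along the exact iterates, and deduced linear convergence.

With sampled gradients, the lower bound on the action probabilities is the difficult step. Ding, Zhang, Lee and Lavaei \cite[Theorem 1]{ding} proved that a two-phase stochastic PG method finds an $\epsilon$-optimal policy with high probability, from any initial point, using $\widetilde{\mathcal O}(\epsilon^{-2})$ samples. Their proof \cite[Lemmas 11--18]{ding} imports the boundedness of the exact iterates from \cite{mei} and transfers it to the stochastic iterates by a Gr\"onwall-type expansion, whose growth is offset by a large batch. It then controls the second phase through a cumulative squared-error process and a family of large-noise events.

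In this paper, we obtain the theorem without any of these three steps. The contributions are as follows.
\begin{itemize}
\item We exhibit a Lyapunov function for the logits: the sum of the squared amounts by which they fall below a fixed level. A sign check shows that it does not increase in the direction of the PG. This gives an explicit high-probability lower bound on all action probabilities (Lemma~\ref{lem:barrier}).
\item We derive a single inequality for the last iterate (Lemma~\ref{lem:master}). One substitution gives the theorem of \cite{ding}, with no lower bound on the length or the batch size of the first phase (Theorem~\ref{thm:main}). Another gives explicit parameters for every $\epsilon$, and an $\mathcal O(\epsilon^{-1})$ sample complexity (Theorem~\ref{thm:explicit}).
\end{itemize}
No lemma of \cite{ding} is used. From the RL literature we take only the PG formula, the smoothness constant and the soft Bellman optimality condition. Our second-phase step-size is the one used in the proof in \cite{ding}. The statement printed there omits a constant factor, without which it is false (Remark~\ref{rem:step}).

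\subsection{Related work}
Our Lyapunov function rests on two known facts: the logits of each state have a constant sum, and the PG raises the logit of a sufficiently unlikely action. Both enter the asymptotic argument for exact gradients in \cite[Lemma 16]{mei}, and both are noted for expected updates in \cite{zabounidis}. For unregularized bandits, Lattimore \cite{lattimore} also uses the conservation law and a high-probability lower bound on the logits. What we add is the function that turns the two facts into a one-step supermartingale inequality.

The closest later results either assume a good initial point or modify the algorithm. Weissmann et al.\ \cite{weissmann} remove the large batches from the local analysis, building on \cite{mertikopoulos}, as \cite{ding} does. Labbi et al.\ \cite{labbifed,labbi} prove explicit global last-iterate rates without large batches by adding a projection-like step that enforces a lower bound on the action probabilities. We treat the unprojected method from an arbitrary initial point.

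The remaining tools are standard. Lemma~\ref{lem:pl} is a version of \cite[Lemma 15]{mei}, and Lemma~\ref{lem:local} starts from the same use of Pinsker's inequality as \cite[Lemma 18]{ding}. We prove both. Supermartingales with summable errors go back to \cite{robbins}, and our final telescoping sum is the usual one under gradient domination \cite{karimi}.

\subsection{Notation}
The Euclidean norm is $\norm{\cdot}$, logarithms are natural, and $x_-=\max\{-x,0\}$. For a function $f$ of states and actions, $f_s$ is the vector of its values at the state $s$. We write $\mathcal F_t$ for the $\sigma$-field generated by the iterates $\theta_1,\dots,\theta_t$, and $\EE^t=\EE[\,\cdot\mid\mathcal F_t]$. The symbol $\widetilde{\mathcal O}$ hides factors that are logarithmic in $1/\epsilon$.

\section{Preliminaries}
\textbf{Markov decision processes.}
We consider finite sets $\cS$ of states and $\cA$ of actions with $|\cA|\ge2$, a transition kernel $P$, rewards $r(s,a)\in[0,\bar r]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. The only assumption is that of \cite{ding}.
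\begin{assumption}
$\rho_{\min}:=\min_s\rho(s)>0$.
\end{assumption}

\textbf{Soft-max policies.}
The logits $\theta\in\mathbb R^{\cS\times\cA}$ define the policy $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_{a'}e^{\theta(s,a')}$. Its discounted visitation distribution, started from $\rho$, is
\[
d^\theta(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\PP^{\pi_\theta}(s_h=s)\ \ge\ (1-\gamma)\rho_{\min}.
\]

\textbf{Regularized value functions.}
Fix $\lambda>0$ and define
\begin{align*}
z^\theta(s,a)&=r(s,a)-\lambda\log\pi_\theta(a|s),\\
V^\theta(s)&=\EE^{\pi_\theta}\Big[\sum_{h\ge0}\gamma^hz^\theta(s_h,a_h)\,\Big|\,s_0=s\Big],\\
Q^\theta(s,a)&=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\theta(s'),\\
A^\theta(s,a)&=Q^\theta(s,a)-\lambda\log\pi_\theta(a|s)-V^\theta(s).
\end{align*}
Then $\sum_a\pi_\theta(a|s)A^\theta(s,a)=0$. Since entropy lies in $[0,\log|\cA|]$,
\begin{equation}\label{eq:bounds}
Q^\theta\ge0,\qquad 0\le V^\theta\le M:=\frac{\bar r+\lambda\log|\cA|}{1-\gamma}.
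\end{equation}
The objective is $V(\theta)=\sum_s\rho(s)V^\theta(s)$. By soft Bellman optimality \cite{nachum}, it has a maximizer $\theta^*$ with $A^{\theta^*}=0$. We write $\pi^*=\pi_{\theta^*}$ and $d^*=d^{\theta^*}$. The optimality gap is $D(\theta)=V(\theta^*)-V(\theta)\in[0,M]$.

\textbf{Two classical inequalities.}
Pinsker's inequality states that $\KL(p\|q)\ge\frac12\norm{p-q}_1^2\ge2\norm{p-q}_\infty^2$ for probability vectors $p,q$. Next, let $X_t\ge0$ be adapted, with $\EE^tX_{t+1}\le X_t+c_t$ for constants $c_t\ge0$ and $i\le t<j$. Then $X_t+\sum_{l=t}^{j-1}c_l$ is a nonnegative supermartingale, so Ville's maximal inequality \cite{ville} gives, for $x>0$,
\begin{equation}\label{eq:ville}
\PP\Big(\max_{i\le t\le j}X_t>x\Big)\le\frac1x\Big(\EE X_i+\sum_{t=i}^{j-1}c_t\Big).
\end{equation}

\section{The stochastic PG method}
\subsection{Review: The exact PG}
By \cite[Lemma 10]{mei},
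\begin{equation}\label{eq:pg}
\frac{\partial V(\theta)}{\partial\theta(s,a)}=\frac{d^\theta(s)}{1-\gamma}\,\pi_\theta(a|s)\,A^\theta(s,a).
\end{equation}
By \cite[Lemmas 7 and 14]{mei}, $\nabla V$ is Lipschitz with the constant
\[
L=\frac{8\bar r+\lambda(4+8\log|\cA|)}{(1-\gamma)^3}.
\]

\subsection{Sampling the PG}
We use the random-horizon estimator of \cite{ding}. Draw independent integers $H,H'\ge0$ with $\PP(H\ge h)=\gamma^h$ and $\PP(H'\ge h)=\gamma^{h/2}$. Run $\pi_\theta$ from $s_0\sim\rho$ up to time $H+H'$, and set
\[
\hat g(\theta)=\frac{\nabla\log\pi_\theta(a_H|s_H)}{1-\gamma}\sum_{j=0}^{H'}\gamma^{j/2}z^\theta(s_{H+j},a_{H+j}).
\]
A \emph{sample} is one such trajectory. The following routine properties are verified in the Appendix.

\begin{lemma}\label{lem:est}
For every $\theta$, we have $\sum_a\hat g(\theta)(s,a)=0$ for all $s$, $\EE\hat g(\theta)=\nabla V(\theta)$, and
\[
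\EE\norm{\hat g(\theta)}^2\le\sigma^2:=\frac{8\big(\bar r^2+(\lambda\log|\cA|)^2\big)}{(1-\gamma)^2(1-\gamma^{1/2})^2}.
\]
\end{lemma}

\subsection{The two-phase algorithm}
Fix $\alpha\in(0,1)$ and let
\begin{gather*}
C^*=2\lambda\rho_{\min}\min_{s,a}\pi^*(a|s)^2,\\
C_\alpha=\frac{(1-\alpha)^2C^*}{|\cS|\,\norm{d^*/\rho}_\infty},\qquad \beta=\frac4{C_\alpha}.
\end{gather*}
The constant $C_\alpha$ is that of \cite{ding}. Given positive integers $T_1,T_2,B_1,B_2$, the algorithm makes $T=T_1+T_2$ updates
\[
\theta_{t+1}=\theta_t+\eta_tu_t,
\]
where $u_t$ is the average of $B(t)$ independent copies of $\hat g(\theta_t)$. With $n_t=t-T_1+t_0$, the schedule is
\[
(\eta_t,B(t))=\begin{cases}(\eta,\,B_1),&t\le T_1,\\(\beta/n_t,\,B_2),&t>T_1.\end{cases}
\]
Throughout, we require that
\begin{equation}\label{eq:standing}
\eta\ge0,\qquad T_1\eta^2\le L^{-2},\qquad t_0\ge1.
\end{equation}

Subtracting from $\theta_1$ its mean over the actions in each state translates all iterates by the same vector and changes no policy. We assume that this has been done. Lemma~\ref{lem:est} then gives
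\begin{equation}\label{eq:sum}
\sum_a\theta_t(s,a)=0\qquad\text{for all $s$ and $t$}.
\end{equation}

\section{Landscape of the regularized objective}
We need a gradient domination inequality and the size of its constant near the optimum. Both follow from the soft performance difference identity: for $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$,
\begin{equation}\label{eq:pd}
V(\theta')-V(\theta)=\sum_s\frac{d^{\theta'}(s)}{1-\gamma}\big[\inner{\pi'_s}{A^\theta_s}-\lambda\KL(\pi'_s\|\pi_s)\big].
\end{equation}
To verify it, add the telescoping sum $\sum_h\gamma^h(\gamma V^\theta(s_{h+1})-V^\theta(s_h))=-V^\theta(s_0)$ to the regularized return of $\pi'$ and take expectations.

\begin{lemma}\label{lem:pl}
We have $\norm{\nabla V(\theta)}^2\ge C(\theta)D(\theta)$, where
\[
C(\theta)=2\lambda\rho_{\min}\,\min_{s,a}\pi_\theta(a|s)^2\,\min_s\frac{d^\theta(s)}{d^*(s)}.
\]
\end{lemma}
\begin{proof}
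Take $\theta'=\theta^*$ in \eqref{eq:pd} and put $x=\norm{\pi^*_s-\pi_s}_1$. Since $\inner{\pi_s}{A^\theta_s}=0$, Pinsker's inequality bounds the bracket by $x\norm{A^\theta_s}_\infty-\lambda x^2/2\le\norm{A^\theta_s}^2/(2\lambda)$. Hence
\[
2\lambda D(\theta)\le\sum_s\frac{d^*(s)}{1-\gamma}\norm{A^\theta_s}^2.
\]
On the other hand, \eqref{eq:pg} and $d^\theta(s)\ge(1-\gamma)\rho_{\min}$ give
\[
\norm{\nabla V(\theta)}^2\ge\rho_{\min}\min_{s,a}\pi_\theta(a|s)^2\sum_s\frac{d^\theta(s)}{1-\gamma}\norm{A^\theta_s}^2.
\]
Comparing the two sums proves the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Let $y=\alpha(1-\gamma)^2\rho_{\min}/3$ and $\epsilon_\alpha=y^2C^*$. If $D(\theta)\le\epsilon_\alpha$, then $C(\theta)\ge C_\alpha$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:pd} with $(\theta,\theta^*)$ in place of $(\theta',\theta)$. As $A^{\theta^*}=0$, Pinsker's inequality gives $D(\theta)\ge2\lambda\rho_{\min}\norm{\pi_\theta-\pi^*}_\infty^2$. Thus $\pi_\theta\ge(1-y)\pi^*$ entrywise, and
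\[
\PP^{\pi_\theta}(s_h=s)\ge(1-y)^h\PP^{\pi^*}(s_h=s)\ge\PP^{\pi^*}(s_h=s)-hy.
\]
Summing with the weights $(1-\gamma)\gamma^h$ yields $d^\theta(s)\ge d^*(s)-y/(1-\gamma)\ge(1-\alpha/3)d^*(s)$. Therefore $C(\theta)\ge(1-\alpha/3)^3C^*\ge(1-\alpha)C^*\ge C_\alpha$.
\end{proof}

\section{Main result}
\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$, $\epsilon_0>0$ and any initial point $\theta_1$. There is $\bar\epsilon>0$ such that, for every $\epsilon\in(0,\bar\epsilon]$ and every schedule satisfying \eqref{eq:standing} and
\begin{equation}\label{eq:printed}
T_2\ge\frac{t_0\epsilon_0}{6\delta\epsilon}-t_0,\qquad B_2\ge\frac{\sigma^2\log(T_2+t_0)}{6C_\alpha\delta\epsilon},
\end{equation}
we have $\PP(D(\theta_{T+1})\le\epsilon)\ge1-\delta$. For fixed $T_1,B_1,t_0$ and the smallest such $T_2,B_2$, the number of samples is $T_1B_1+T_2B_2=\widetilde{\mathcal O}(\epsilon^{-2})$.
\end{theorem}

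The proof also gives explicit parameters for every $\epsilon$. Let $R=\max\{M/\lambda,\norm{\theta_1}_\infty\}$ and $K=L\sigma^2\beta^2/2$. For $\Gamma>0$, define
\begin{align*}
p(\Gamma)&=|\cA|^{-1}\exp\Big(-|\cA|\big(R+\sigma\sqrt{6\Gamma/\delta}\big)\Big),\\
\mu(\Gamma)&=2\lambda(1-\gamma)\rho_{\min}^2\,p(\Gamma)^2.
\end{align*}

\begin{theorem}\label{thm:explicit}
Fix $\delta\in(0,1)$, $\epsilon>0$ and any $\theta_1$, and let $\mu=\mu(L^{-2})$. Suppose that \eqref{eq:standing} holds and
\begin{gather}
\eta T_1\ge\frac2\mu\log\frac{6D(\theta_1)}{\delta\epsilon_\alpha},\qquad B_1\ge\frac{3L\sigma^2T_1\eta^2}{\delta\epsilon_\alpha},\label{eq:c1}\\
t_0\ge\max\Big\{\beta L,\ \frac{6K}{B_2\delta\epsilon_\alpha}\Big\},\label{eq:c2}\\
T_2+t_0\ge\max\Big\{t_0\sqrt{\frac{6\epsilon_\alpha}{\delta\epsilon}},\ \frac{6K}{B_2\delta\epsilon}\Big\}.\label{eq:c3}
\end{gather}
Then $\PP(D(\theta_{T+1})\le\epsilon)\ge1-\delta$. These conditions can be met with $B_1=B_2=1$ and $\mathcal O(\epsilon^{-1})$ samples.
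\end{theorem}

\subsection{Discussion}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{ding}, read with the step-size $\beta/n_t$ of its proof. Indeed, that result assumes \eqref{eq:printed} for a particular $\epsilon_0\le\lambda^2$, together with $\eta\le\log T_1/(T_1L)$ and $t_0\ge\sqrt{3\sigma^2/(2\delta\epsilon_0)}$. These imply \eqref{eq:standing}, because $\log^2T_1\le T_1$ and $\sigma\ge\lambda$. Its remaining hypotheses, which are lower bounds on $T_1$ and $B_1$ and a second upper bound on $\eta$, are not needed.

The threshold $\bar\epsilon$ does not depend on the schedule. It must depend on $\theta_1$, because both Theorem~\ref{thm:main} and the statement in \cite{ding} allow $\eta$ to be so small that the first phase does nothing. Theorem~\ref{thm:explicit} removes this dependence when the first phase is used in full. For $\eta=\log T_1/(T_1L)$, the first condition in \eqref{eq:c1} becomes
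\[
T_1\ge\Big(\frac{6D(\theta_1)}{\delta\epsilon_\alpha}\Big)^{2L/\mu}.
\]
This has the form found in \cite{ding}, with $\epsilon_\alpha$ in place of $\epsilon_0$ and the explicit $\mu$ in place of a constant defined through the exact PG trajectory. If $t_0\ge\beta L$, then \eqref{eq:printed} implies \eqref{eq:c2} and \eqref{eq:c3} for all $\epsilon$ below a threshold that is independent of $\theta_1$. As in \cite{ding}, the dependence of the constants on the problem data is not polynomial.

\begin{remark}\label{rem:step}
The statement of \cite[Theorem 1]{ding} prints $\eta_t=1/n_t$ for $t>T_1$, whereas its proof takes $\eta_t=4/(C_\alpha n_t)$. The factor cannot be dropped. Take one state, two actions, $\bar r=0$, a centered $\theta_1\ne0$, and $\lambda$ so small that $L\le1/4$. Since $\nabla V(0)=0$, exact gradient steps satisfy $\norm{\theta_{t+1}}\ge(1-L\eta_t)\norm{\theta_t}$. Fix $T_1$, $\eta<1/L$ and $t_0$. The steps $1/n_t$ then give $\norm{\theta_{T+1}}=\Omega(T_2^{-1/4})$, and hence $D(\theta_{T+1})=\Omega(T_2^{-1/2})$. For the smallest $T_2$ in \eqref{eq:printed}, this is $\Omega(\sqrt\epsilon)$. The batch sizes are bounded only from below, and the stochastic iterates converge in probability to the exact ones as $B_1,B_2\to\infty$. So the printed version fails for all small $\epsilon$.
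\end{remark}

The proof occupies the next three sections. Section~\ref{sec:barrier} bounds the action probabilities, Section~\ref{sec:last} deduces an inequality for the last iterate, and Section~\ref{sec:proof} substitutes the schedules.

\section{Bounded action probabilities from any initialization}\label{sec:barrier}
The following lemma deals with the non-coercive landscape. It holds for arbitrary deterministic step-sizes $\eta_t\ge0$ and batch sizes.

\begin{lemma}\label{lem:barrier}
If $\sum_{t<m}\eta_t^2\le\Gamma$, then with probability at least $1-\delta/6$ we have $\min_{s,a}\pi_{\theta_t}(a|s)\ge p(\Gamma)$ and $C(\theta_t)\ge\mu(\Gamma)$ for all $t\le m$.
\end{lemma}
\begin{proof}
Let
\[
W(\theta)=\sum_{s,a}\big(\theta(s,a)+R\big)_-^2 .
\]
Then $W(\theta_1)=0$. The gradient of $W$ is $2$-Lipschitz, with entries $-2(\theta(s,a)+R)_-$.

Suppose that $\theta_t(s,a)<-R$. By \eqref{eq:sum}, some logit of the state $s$ is nonnegative, so
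\[
\log\pi_{\theta_t}(a|s)\le\theta_t(s,a)<-M/\lambda.
\]
By \eqref{eq:bounds}, this forces $A^{\theta_t}(s,a)>0$. By \eqref{eq:pg}, the corresponding entry of $\nabla V(\theta_t)$ is positive, while that of $\nabla W(\theta_t)$ is negative. All other entries of $\nabla W(\theta_t)$ vanish. Hence $\inner{\nabla W(\theta_t)}{\nabla V(\theta_t)}\le0$, and Lemma~\ref{lem:est} gives
\begin{align*}
\EE^tW(\theta_{t+1})&\le W(\theta_t)+\eta_t\inner{\nabla W(\theta_t)}{\nabla V(\theta_t)}+\eta_t^2\sigma^2\\
&\le W(\theta_t)+\eta_t^2\sigma^2.
\end{align*}
By \eqref{eq:ville}, with probability at least $1-\delta/6$ we have $W(\theta_t)\le6\sigma^2\Gamma/\delta$ for all $t\le m$. On this event every logit is at least $-\ell$, where $\ell=R+\sigma\sqrt{6\Gamma/\delta}$. By \eqref{eq:sum}, every logit is then at most $(|\cA|-1)\ell$. Thus $\pi_{\theta_t}(a|s)\ge e^{-|\cA|\ell}/|\cA|=p(\Gamma)$. The bound on $C(\theta_t)$ follows from $d^{\theta_t}(s)/d^*(s)\ge(1-\gamma)\rho_{\min}$.
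\end{proof}

\section{Global convergence of the last iterate}\label{sec:last}
Write $D_t=D(\theta_t)$ and $b_t=L\sigma^2\eta_t^2/(2B(t))$. We let the gap contract with the global constant $\mu(\Gamma)$ between two times $k$ and $m$, and with the local constant $C_\alpha$ afterwards.

\begin{lemma}\label{lem:master}
Let $1\le k\le m\le T$ and $m>T_1$. Suppose that $\sum_{t<m}\eta_t^2\le\Gamma$ and that $\eta_t\le1/L$ for all $t\ge k$. Then, for every $\epsilon>0$,
\begin{align}
\PP(D_{T+1}>\epsilon)\le{}&\frac\delta6+\frac{\EE D_k}{\epsilon_\alpha}\exp\Big(-\frac{\mu(\Gamma)}2\sum_{t=k}^{m-1}\eta_t\Big)\nonumber\\
&+\frac1{\epsilon_\alpha}\sum_{t=k}^Tb_t+\frac{n_{m-1}^2\epsilon_\alpha}{n_T^2\,\epsilon}+\frac K{B_2n_T\epsilon}.\label{eq:master}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:est} gives $\EE^t\norm{u_t}^2\le\norm{\nabla V(\theta_t)}^2+\sigma^2/B(t)$. For $t\ge k$, smoothness and Lemma~\ref{lem:pl} therefore yield
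\begin{align}
\EE^tD_{t+1}&\le D_t-\eta_t(1-L\eta_t/2)\norm{\nabla V(\theta_t)}^2+b_t\nonumber\\
&\le\big(1-\eta_tC(\theta_t)/2\big)D_t+b_t.\label{eq:descent}
\end{align}
Consequently, if $E_{t+1}\subseteq E_t\in\mathcal F_t$ and $C(\theta_t)\ge c$ on $E_t$, then
\begin{equation}\label{eq:rec}
\EE[D_{t+1}\one_{E_{t+1}}]\le(1-c\eta_t/2)\,\EE[D_t\one_{E_t}]+b_t.
\end{equation}

First take $E_t=\{C(\theta_j)\ge\mu(\Gamma)\text{ for all }j\le t\}$. Iterating \eqref{eq:rec} gives
\[
\EE[D_m\one_{E_m}]\le\EE[D_k]\exp\Big(-\frac{\mu(\Gamma)}2\sum_{t=k}^{m-1}\eta_t\Big)+\sum_{t=k}^{m-1}b_t.
\]
For $t\ge m$, let $G_t=\{D_j\le\epsilon_\alpha\text{ for }m\le j\le t\}$. By \eqref{eq:descent}, we may apply \eqref{eq:ville} to $X_t=D_t\one_{E_m}$ for $m\le t\le T+1$. Since $\PP(E_m^c)\le\delta/6$ by Lemma~\ref{lem:barrier},
\[
\PP(G_{T+1}^c)\le\frac\delta6+\frac1{\epsilon_\alpha}\Big(\EE[D_m\one_{E_m}]+\sum_{t=m}^Tb_t\Big).
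\]
This accounts for the first three terms of \eqref{eq:master}.

Next let $x_t=\EE[D_t\one_{G_t}]$, so that $x_m\le\epsilon_\alpha$. By Lemma~\ref{lem:local}, \eqref{eq:rec} applies to the events $G_t$ with $c=C_\alpha$. Here $c\eta_t/2=2/n_t$ and $b_t=K/(B_2n_t^2)$. As $n_t(n_t-2)\le n_{t-1}^2$, we obtain
\[
n_t^2x_{t+1}\le n_{t-1}^2x_t+K/B_2\qquad(m\le t\le T).
\]
There are at most $n_T$ such inequalities, and their sum gives $n_T^2x_{T+1}\le n_{m-1}^2\epsilon_\alpha+n_TK/B_2$. Markov's inequality bounds $\PP(G_{T+1}\cap\{D_{T+1}>\epsilon\})$ by $x_{T+1}/\epsilon$, which accounts for the last two terms.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:explicit}}\label{sec:proof}
Both proofs use $n_T=T_2+t_0$ and $\sum_{t>T_1}n_t^{-2}\le1/t_0\le1$.

\subsection{Proof of Theorem \ref{thm:main}}
By \eqref{eq:standing}, we may take $\Gamma=L^{-2}+\beta^2$ for every schedule. Choose $N\ge\max\{2,\beta L\}$ so large that
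\[
\frac M{\epsilon_\alpha}\Big(\frac2N\Big)^{\beta\mu(\Gamma)/2}\le\frac\delta6.
\]
This choice involves neither $\epsilon$ nor the schedule. Let $k$ and $m$ be the first indices with $n_k\ge Nt_0$ and $n_m\ge N^2t_0$. Then $T_1<k\le m$, and $\eta_t\le1/L$ for $t\ge k$. Also $n_k\le2Nt_0$ and $n_{m-1}\le N^2t_0$, and
\[
\sum_{t=k}^{m-1}\eta_t\ge\beta\log\frac{n_m}{n_k}\ge\beta\log\frac N2.
\]
By \eqref{eq:printed}, $n_T\ge t_0\epsilon_0/(6\epsilon)$, so $m\le T$ once $\epsilon\le\epsilon_0/(6N^2)$. Lemma~\ref{lem:master} now gives
\[
\PP(D_{T+1}>\epsilon)\le\frac\delta3+\frac K{\epsilon_\alpha B_2}+\frac{36N^4\epsilon_\alpha}{\epsilon_0^2}\,\epsilon+\frac{6K}{\epsilon_0B_2}.
\]
As $\epsilon\to0$, \eqref{eq:printed} forces $B_2\to\infty$ uniformly over the schedules. The right-hand side is therefore at most $\delta$ for all $\epsilon$ below some $\bar\epsilon>0$. Finally, the smallest admissible $T_2$ and $B_2$ are $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$. \hfill$\square$

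\subsection{Proof of Theorem \ref{thm:explicit}}
By \eqref{eq:standing} and \eqref{eq:c2}, all step-sizes are at most $1/L$. Lemma~\ref{lem:master} with $k=1$, $m=T_1+1$ and $\Gamma=L^{-2}$ gives
\begin{align*}
\PP(D_{T+1}>\epsilon)\le{}&\frac\delta6+\frac{D(\theta_1)e^{-\mu\eta T_1/2}}{\epsilon_\alpha}+\frac{L\sigma^2T_1\eta^2}{2B_1\epsilon_\alpha}\\
&+\frac K{B_2t_0\epsilon_\alpha}+\frac{t_0^2\epsilon_\alpha}{n_T^2\,\epsilon}+\frac K{B_2n_T\epsilon}.
\end{align*}
By \eqref{eq:c1}--\eqref{eq:c3}, each of the six terms is at most $\delta/6$.

For the last assertion, take $B_1=B_2=1$ and $\eta=T_1^{-2/3}$. Then $\eta T_1\to\infty$ and $T_1\eta^2\to0$ as $T_1\to\infty$. Hence \eqref{eq:standing}, \eqref{eq:c1} and \eqref{eq:c2} hold for some $T_1$ and $t_0$ that do not depend on $\epsilon$, and \eqref{eq:c3} holds with $T_2=\mathcal O(\epsilon^{-1})$. \hfill$\square$

\section{Conclusion}
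The entropy term pushes very negative logits upward, and the soft-max update preserves their sum. We combined these two facts in one Lyapunov function, which keeps the stochastic iterates bounded although the objective is not coercive. This gives a short proof of the global convergence theorem of \cite{ding} and shows that its large batches are unnecessary. Our lower bound on the action probabilities decays exponentially in $|\cA|$, and it would be of interest to know whether this dependence can be improved.

\begin{thebibliography}{99}
\bibitem{williams} R.~J. Williams and J.~Peng, ``Function optimization using connectionist reinforcement learning algorithms,'' \emph{Connection Science}, vol.~3, no.~3, pp.~241--268, 1991.

\bibitem{haarnoja} T.~Haarnoja, H.~Tang, P.~Abbeel, and S.~Levine, ``Reinforcement learning with deep energy-based policies,'' in \emph{Proc. ICML}, 2017, pp.~1352--1361.

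\bibitem{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans, ``On the global convergence rates of softmax policy gradient methods,'' in \emph{Proc. ICML}, 2020, pp.~6820--6829.

\bibitem{ding} Y.~Ding, J.~Zhang, H.~Lee, and J.~Lavaei, ``Beyond exact gradients: Convergence of stochastic soft-max policy gradient methods with entropy regularization,'' arXiv:2110.10117.

\bibitem{zabounidis} R.~Zabounidis, R.~Siegelmann, M.~Qadri, W.~Kim, S.~Stepputtis, and K.~P. Sycara, ``Overcoming valid action suppression in unmasked policy gradient algorithms,'' arXiv:2603.09090, 2026.

\bibitem{lattimore} T.~Lattimore, ``A Lyapunov analysis of softmax policy gradient for stochastic bandits,'' arXiv:2603.26547, 2026.

\bibitem{weissmann} S.~Weissmann, S.~Klein, W.~Azizian, and L.~D\"oring, ``Almost sure convergence rates of stochastic gradient methods under gradient domination,'' arXiv:2405.13592, 2024.

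\bibitem{mertikopoulos} P.~Mertikopoulos, N.~Hallak, A.~Kavis, and V.~Cevher, ``On the almost sure convergence of stochastic gradient descent in non-convex problems,'' in \emph{Proc. NeurIPS}, 2020, pp.~1117--1128.

\bibitem{labbifed} S.~Labbi, P.~Mangold, D.~Tiapkin, and E.~Moulines, ``On global convergence rates for federated softmax policy gradient under heterogeneous environments,'' arXiv:2505.23459, 2025.

\bibitem{labbi} S.~Labbi, D.~Tiapkin, P.~Mangold, and E.~Moulines, ``Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization \& coupled regularization,'' arXiv:2601.12604, 2026.

\bibitem{robbins} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016, pp.~795--811.

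\bibitem{nachum} O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans, ``Bridging the gap between value and policy based reinforcement learning,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{ville} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix[Properties of the PG estimator]
\begin{proof}[Proof of Lemma \ref{lem:est}]
The $(s,a)$ entry of $\nabla\log\pi_\theta(a'|s')$ is $\one_{s=s'}(\one_{a=a'}-\pi_\theta(a|s))$. These entries sum to zero over $a$, which gives the first claim. Their squares sum to at most $2$.

The pair $(s_H,a_H)$ has the law $d^\theta(s)\pi_\theta(a|s)$. Since $\PP(H'\ge j)=\gamma^{j/2}$ and $z^\theta\ge0$, the conditional mean of the sum in $\hat g(\theta)$ given this pair is $A^\theta(s_H,a_H)+V^\theta(s_H)$. Multiplying by the entries above, averaging, and using $\sum_a\pi_\theta(a|s)A^\theta(s,a)=0$, we obtain the right-hand side of \eqref{eq:pg}.

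For the second moment, we first show that every positive probability vector $q$ of length $n\ge2$ satisfies
\[
\sum_aq_a\log^2q_a\le3\log^2n.
\]
For $n=2$, each term is at most $4/e^2$, and $8/e^2<3\log^22$. For $n\ge3$, the function $\log^2(x+2)$ is concave on $x\ge1$ and dominates $\log^2x$ there. Jensen's inequality at the points $1/q_a$ bounds the sum by $\log^2(n+2)$, and $n+2\le n^{3/2}$.

Using $(v+w)^2\le4v^2+\frac43w^2$, we conclude that for every $j$,
\[
\EE\,z^\theta(s_{H+j},a_{H+j})^2\le4\big(\bar r^2+(\lambda\log|\cA|)^2\big).
\]
Extend the trajectory indefinitely and bound the sum in $\hat g(\theta)$ by the sum over all $j\ge0$. Minkowski's inequality then yields
\[
\EE\norm{\hat g(\theta)}^2\le\frac2{(1-\gamma)^2}\cdot\frac{4\big(\bar r^2+(\lambda\log|\cA|)^2\big)}{(1-\gamma^{1/2})^2}=\sigma^2.\qedhere
\]
\end{proof}

\end{document}
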